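# A Tight (3/2 + ε)-Approximation for the Metric Capacitated Vehicle Routing Problem with a Fixed Fleet and One Spare Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated vehicle routing problem (CVRP), $M$ identical vehicles must deliver indivisible demands from a depot at minimum cost. We study the problem when $M$ is fixed and the costs form an arbitrary metric. For arbitrary demands and every fixed $\varepsilon>0$, we give a polynomial algorithm that respects all capacities, uses at most one spare vehicle, and comes within a factor $3/2+\varepsilon$ of the optimum. For $M\ge2$, no number of spare vehicles permits a factor below $3/2$ unless P = NP. For integer demands bounded by a constant, no spare vehicle is needed and the factor becomes $\alpha+\varepsilon$, where $\alpha$ is any approximation factor for the metric traveling salesman problem (TSP). The same factor holds for arbitrary demands if capacities may be exceeded by a fraction $\varepsilon$. For unit demands, we also obtain a polynomial-time lower bound whose worst-case ratio exceeds that of the TSP subtour bound by at most $\varepsilon$.

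*Subject classifications:* transportation: capacitated vehicle routing; analysis of algorithms: approximation; dynamic programming.

## Introduction

The capacitated vehicle routing problem (CVRP) asks for least-cost routes along which vehicles of limited capacity can supply a set of customers. With one vehicle it is the traveling salesman problem (TSP). With several, the customers must also be packed into vehicles, and the packing and routing decisions interact.

Computational work suggests that the fleet size governs this interaction. Baldacci et al. (2004) tested a branch-and-cut algorithm, based on a two-commodity flow formulation, on random instances with demands between 5 and 35. Out of 80 instances for each fleet size, it solved 66 with three vehicles, 65 with five, and 24 with eight. This raises a basic question: when the fleet is small and the number of customers is unlimited, how much harder than the TSP is the CVRP? We answer it, in terms of approximation, for metric costs.

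Earlier work falls into three groups.

(i) *General metrics.* Christofides (1976) approximates the metric TSP within $\alpha=3/2$, and Karlin et al. (2023) obtain a slightly smaller factor deterministically. When the number of routes is free, cutting a tour into routes gives the factor $\alpha+1$ for unit demands (Haimovich and Rinnooy Kan 1985) and $\alpha+2$ for arbitrary demands (Altinkemer and Gavish 1987). After improvements by Blauth et al. (2023), Friggstad et al. (2022), and others, the best published factors are 2 for unit demands (Zhao and Xiao 2026) and $5/2$ for arbitrary demands (Wang 2026). We know of no better general bounds for a constant number of vehicles. For arbitrary demands, a factor below $3/2$ is NP-hard even when the total demand is two vehicle loads (Golden and Wong 1981).

(ii) *Special metrics.* Mathieu and Zhou (2023) reach $3/2+\varepsilon$ for arbitrary demands on trees. For unit demands in the Euclidean plane, Asano et al. (1997) observe that an approximation scheme exists when the number of routes is bounded.

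(iii) *Reductions to the TSP.* Traub et al. (2020) prove that the path TSP, and some uncapacitated problems with a fixed number of depots, can be approximated within $\alpha+\varepsilon$. Their recursive dynamic program builds on Blum et al. (2007). This is the work closest to ours. It preserves parity and connectivity, but does not control the demand served by each vehicle.

This paper shows that, for every fixed fleet of at least two vehicles with one spare allowed, the approximation threshold of the metric CVRP is exactly $3/2$. With bounded integer demands and no spare, the threshold is that of the TSP. In the model of group (i), the factors $5/2$ and 2 therefore drop to $3/2+\varepsilon$ and $\alpha+\varepsilon$ whenever the total demand is a bounded number of vehicle loads.

The proof divides an optimal solution into a *skeleton* and many *clusters* of small diameter. A dynamic program pays for the skeleton at its true cost and for the clusters at $\alpha$ times their cost. Restoring the capacities leaves fewer than $M$ customers unserved, and the spare vehicle reaches them for about half the cost of the skeleton. Thus the packing loss and the TSP loss fall on disjoint parts of the solution, and they do not add up.

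Three ideas in the decomposition come from Blum et al. (2007) and Traub et al. (2020): cutting where few optimal edges cross, doing so for a bounded number of rounds, and separating parts that are far apart. The dynamic program is of the kind used for tour merging by Cook and Seymour (2003). We scale loads as in Papadimitriou and Yannakakis (2000) and round along a forest as in Lenstra et al. (1990).

Section 1 states the results. The decomposition is developed in §2, and the dynamic program and the case of bounded demands in §3. Arbitrary demands are treated in §4 and the lower bound in §5. Section 6 concludes. The lemmas are proved in the Appendix.

## 1. The Basic CVRP and the Main Results

**Problem Description.** Node 0 is the depot and $V'=\{1,\dots,n\}$ is the set of customers. The costs $c_{ij}$ are rational, nonnegative, and symmetric, with $c_{ii}=0$. **We assume the triangle inequality throughout.** Customer $i$ has a positive integer demand $q_i\le Q$, and $q(S)=\sum_{i\in S}q_i$.

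A *route* leaves the depot, visits a nonempty set of customers, and returns. Its *load* is the demand of these customers. A feasible solution consists of $M$ routes of load at most $Q$ that together visit each customer exactly once. We assume that one exists. We write $z^*$ for the optimal cost and $\nu$ for the binary length of the input.

For nonempty $X\subseteq V'$, let $\operatorname{tsp}(X)$ be the least cost of a closed walk through $X$. We fix a deterministic polynomial algorithm that returns a cyclic order $\tau(X)$ of $X$ with
$$c(\tau(X))\le\alpha\operatorname{tsp}(X),\qquad 1\le\alpha\le 3/2 .$$

Let $0<\varepsilon\le1$. The algorithms in Theorems 1–3 run in time $\nu^{O(M^\beta)}$. Here $\beta$ and the implied constant depend only on $\varepsilon$ and, in Theorem 2, on $\bar q$. The time is therefore polynomial for fixed $M$, and quasi-polynomial when $M$ is polylogarithmic in $n$.

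**THEOREM 1.** *For a feasible metric instance with arbitrary demands, one can compute each of the following ways of serving every customer exactly once:*

(a) *at most $M+1$ routes of load at most $Q$, with total cost at most $(3/2+\varepsilon)z^*$;*

(b) *$M$ routes of load at most $(1+\varepsilon)Q$, with total cost at most $(\alpha+\varepsilon)z^*$.*

**THEOREM 2.** *For a feasible metric instance whose demands are at most a constant $\bar q$, one can compute a feasible solution of cost at most $(\alpha+\varepsilon)z^*$.*

Let $\gamma$ be the worst-case ratio between the metric TSP optimum and its subtour linear programming bound. Wolsey (1980) proved that $\gamma\le3/2$, and it is conjectured that $\gamma=4/3$.

**THEOREM 3.** *For a feasible metric instance with unit demands, one can compute a number $LB$ with $LB\le z^*\le(\gamma+\varepsilon)LB$.*

**Tightness.** The constant in Theorem 1(a) is best possible for each $M\ge2$, by the classical argument of Golden and Wong (1981). Place the items of a Partition instance, of total size $2Q$, at one point at distance 1 from the depot. Place $M-2$ customers of demand $Q$ at the depot. If a partition exists, then $z^*=4$, and any set of routes that respects the capacities and costs less than 6 reveals one. A polynomial algorithm with a factor below $3/2$ would thus give P = NP, however many vehicles it used.

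Similarly, the problem of Theorem 2 contains the metric TSP. Take unit demands and $Q=n$, with $M-1$ customers placed at the depot.

**COROLLARY 1.** *Suppose that the number of routes is free and $q(V')\le\kappa Q$ for a constant $\kappa$. For fixed $\varepsilon$, the metric CVRP then has a polynomial $(3/2+\varepsilon)$-approximation. With bounded demands, it has a polynomial $(\alpha+\varepsilon)$-approximation.*

PROOF. Two routes whose loads fit in one vehicle can be merged at no extra cost. Hence some optimal solution has at most $2\kappa+1$ routes. Apply Theorem 1(a) or Theorem 2 for every $M\le2\kappa+1$, and keep the cheapest valid output. □

## 2. A Decomposition of an Optimal Solution

Fix optimal routes $R_1,\dots,R_M$, each with a direction of travel, and let $\varphi^*(i)$ be the vehicle that serves $i$. We may assume $z^*>0$. Otherwise all costs vanish, and we can work with any nonzero metric instead.

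Let $m\ge M$ be an integer, to be chosen in each application, and put
$$p=\lceil 42/\varepsilon\rceil,\qquad \delta=1/p,\qquad \Delta=z^*/m,\qquad W=(210\,p\,m^2)^{2^p}. \tag{1}$$

Number the customers in the order obtained by doubling and shortcutting a minimum spanning tree. The path $(1,2,\dots,n)$ then costs at most $2z^*$. Let $H$ be the multigraph formed by this path and the optimal routes. Its cost is at most $3z^*$, and each customer has degree at most 4. For $S\subseteq V'$, let $\partial(S)$ be the number of edges of $H$, including depot edges, with exactly one end in $S$.

### 2.1. Cells and Anchors

A *ball* is a set $\{i\in V':c_{ai}\le\rho\}$ with $a\in V'$ and $\rho\ge0$. There are at most $n^2$ distinct balls.

**LEMMA 1.** *Let $P\subseteq V'$ with $|P|\le m$. There is a partition of $V'$ into at most $5m$ cells, each of diameter at most $\Delta$, such that:*

(i) *each customer of $P$ is a cell by itself;*

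(ii) *at most $48m^2$ edges of $H$ join customers of $V'\setminus P$ that lie in different cells;*

(iii) *the partition is determined by $P$ and a list of at most $4m$ balls.*

PROOF. See the appendix. □

For a cell $Z$, let $A(Z)$ be the set of vehicles whose optimal routes visit $Z$. For each $k\in A(Z)$, choose one customer $a_{Zk}\in Z$ on $R_k$ and call it an *anchor*. There are at most $5m^2$ anchors. Every vehicle has one, and every customer of $P$ is one.

### 2.2. Clusters and Skeletons

A *decomposition* is a rooted binary tree of nonempty customer sets. The root is $V'$, and each internal node is the disjoint union of its two children. The leaves are called *clusters*. The *width* is the largest value of $\partial(S)$ over the nodes $S$.

A *segment* is a maximal subpath of an optimal route inside one cluster, possibly a single customer. Its *chord* is the direct connection from its first customer to its last. Let $\lambda$ be the total cost of the segments and $\chi$ the total cost of their chords.

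Replacing every segment of $R_k$ by its chord gives the *skeleton* of $R_k$. The skeletons have total cost
$$\sigma=z^*-\lambda+\chi. \tag{2}$$

**LEMMA 2.** *There is a decomposition of width at most $W$ in which each cluster lies in a cell, each anchor is a cluster by itself, and*
$$\chi\le4\delta z^*,\qquad \sum_{X\text{ cluster}}\operatorname{tsp}(X)\le\lambda+10\delta z^*. \tag{3}$$

PROOF. See the appendix. □

From now on this decomposition is fixed. Its width is independent of $n$, although the number of clusters need not be.

### 2.3. Sharing the Clusters

An assignment $\varphi$ of customers to vehicles is *admissible* if, for every $i$, the route $R_{\varphi(i)}$ visits the cluster of $i$. Such an assignment leaves each anchor with its own vehicle, so it uses all $M$ vehicles.

A *break* of $\varphi$ is a customer whose successor in the cyclic order $\tau(X)$ of its cluster $X$ is assigned to a different vehicle. The next lemma reproduces the optimal loads, apart from a few divided customers, with very few breaks.

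**LEMMA 3.** *There are integer shares $y_{ik}\ge0$, an admissible assignment $\varphi$ with at most $2M$ breaks, and a set $F$ of at most $M-1$ customers, none of them an anchor, such that:*

(i) *$\sum_k y_{ik}=q_i$ for each $i$, and $\sum_i y_{ik}$ is the load of $R_k$ for each $k$;*

(ii) *$y_{ik}>0$ only if $R_k$ visits the cluster of $i$;*

(iii) *$y_{i\varphi(i)}=q_i$ for all $i\notin F$;*

(iv) *$\sum_X(d_X-1)\le M-1$, where $d_X$ is the number of vehicles with a positive share in cluster $X$.*

PROOF. See the appendix. □

## 3. A Dynamic Programming Algorithm

### 3.1. Narrow Plans

Let $\mathcal I$ be the family of nonempty sets that are unions of at most $W$ intervals of $1,\dots,n$. It has $n^{O(W)}$ members and can be listed without knowing an optimal solution. Because $H$ contains the path $(1,\dots,n)$, every node of the decomposition belongs to $\mathcal I$.

A *plan* on $S$ is a partition of $S$ into directed paths, each labeled with a vehicle. A plan is *narrow* if it can be built by the following rules.

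1. *Start.* For $X\in\mathcal I$, cut $\tau(X)$ into at most $W$ consecutive paths and label them arbitrarily.
2. *Union.* Combine narrow plans on two disjoint sets, provided that the union of the sets is in $\mathcal I$ and there are at most $W$ paths in all.
3. *Join.* In a narrow plan, connect the last customer of one path to the first customer of another with the same label.

A plan on $V'$ is *complete* if it has exactly one path for each vehicle. We identify it with the routes obtained by adding the depot edges, and we include those edges in its cost.

**LEMMA 4.** *Suppose that each customer has a list of allowed vehicles, and that vectors $g(i,k)\in\mathbb Z_{\ge0}^D$ and $b\in\{0,\dots,G\}^D$ are given. Consider the complete narrow plans whose assignment $\psi$ respects the lists and satisfies $\sum_i g(i,\psi(i))\le b$. A cheapest such plan, if there is one, can be found with $\nu^{O(W)}(G+1)^{O(D)}$ operations.*

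PROOF. See the appendix. □

**LEMMA 5.** *Every admissible assignment with at most $\delta m$ breaks is the assignment of a complete narrow plan of cost at most*
$$C=(z^*-\lambda)+\alpha\lambda+21\delta z^*. \tag{4}$$

PROOF. See the appendix. □

Note that $C\le(\alpha+21\delta)z^*\le2z^*$.

### 3.2. Bounded Demands

**LEMMA 6.** *If all demands are at most $\bar q$, some admissible assignment with at most $8M^3\bar q^{\,2}\,\bar q!$ breaks gives every vehicle $k$ exactly the load of $R_k$.*

PROOF. See the appendix. □

PROOF OF THEOREM 2. Take $m=8pM^3\bar q^{\,2}\,\bar q!$ and $P=\varnothing$. Apply Lemma 4 with all vehicles allowed and $D=M$. Let $g(i,k)$ be $q_i$ times the $k$th unit vector, and let each entry of $b$ be $\min\{\lfloor Q\rfloor,n\bar q\}$.

The result is a feasible solution. By Lemmas 5 and 6, it exists and costs at most $C\le(\alpha+\varepsilon)z^*$. The time is $\nu^{O(W)}$, and $W$ is a polynomial in $M$ by (1). □

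## 4. An Algorithm for Arbitrary Demands

With large demands, the dynamic program can record loads only approximately. Even a tiny overload may be expensive to remove if no other vehicle passes nearby. We therefore control the relative error separately for each vehicle in each cell. Errors then arise only in shared cells, where demand can be handed to another vehicle cheaply.

Take
$$m=2pM^2,\qquad \eta=\frac1{5m^3},\qquad\text{so that}\qquad 2M^2\Delta=\delta z^*. \tag{5}$$
Let $P$ consist of the first customer of each optimal route and all customers with $q_i>\delta Q/M$. Because $q(V')\le MQ$, we have $|P|\le M+pM^2\le m$.

Take $\varphi$ and $F$ from Lemma 3. For each cell $Z$ and each $k\in A(Z)$, define
$$\ell_{Zk}=q(\{i\in Z\setminus F:\varphi(i)=k\}).$$
The anchor $a_{Zk}$ is counted here, so $1\le\ell_{Zk}\le Q$. Let $u_{Zk}$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $\eta\ell_{Zk}/n$, and put
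$$b_{Zk}=\sum_{i\in Z\setminus F:\ \varphi(i)=k}\lceil q_i/u_{Zk}\rceil\ \le\ \ell_{Zk}/u_{Zk}+n\ \le\ 3n/\eta. \tag{6}$$

### 4.1. Description of the Algorithm

The algorithm enumerates all possibilities for the cells, the sets $A(Z)$, the anchors, $F$, and the numbers $u_{Zk}$ and $b_{Zk}$. By Lemma 1(iii) and (6), there are $(\nu/\eta)^{O(m^2)}$ possibilities. For each one it performs the steps below, abandoning it if a step fails. For each part of Theorem 1, it returns the cheapest output with the required loads and number of routes.

*Step 1 (routes).* Using Lemma 4, find a cheapest complete narrow plan whose assignment $\psi$ sends each $a_{Zk}$ to $k$, sends each customer of $Z$ into $A(Z)$, and satisfies
$$\sum_{i\in Z\setminus F:\ \psi(i)=k}\lceil q_i/u_{Zk}\rceil\le b_{Zk}\qquad\text{for all } Z \text{ and } k\in A(Z). \tag{7}$$
Call its routes $R'_k$, and put $\ell'_{Zk}=q(\{i\in Z\setminus F:\psi(i)=k\})$.

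*Step 2 (blocks).* Consider each ordered pair of distinct vehicles $k,k'$ that belong to a common set $A(Z)$. Among these cells $Z$, choose one that maximizes $\ell'_{Zk}$. List the customers of $R'_k$ in $Z\setminus F$ in route order. Among the consecutive sublists with demand at least $\ell'_{Zk}/m$, let the *block* $B_{kk'}$ be one that is cheapest as a path.

*Step 3 (detours).* For each block $B_{kk'}$, lying in cell $Z$, add to $R'_{k'}$ a detour from $a_{Zk'}$ through the block and back. For each customer $i\in F$, lying in cell $Z$, and each $k\in A(Z)$, add to $R'_k$ a detour from $a_{Zk}$ to $i$ and back.

Let $\Gamma(i)$ be the set of vehicles whose extended walks visit $i$. For $i\in Z$ we have $\Gamma(i)\subseteq A(Z)$, with equality if $i\in F$.

*Step 4 (loads).* Find a vertex of the polytope
$$\sum_{k\in\Gamma(i)}x_{ik}=q_i\quad\forall i,\qquad \sum_{i:\,k\in\Gamma(i)}x_{ik}\le Q\quad\forall k,\qquad x\ge0. \tag{8}$$
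Its support is a forest on the customers and vehicles. Call a customer *split* if it has at least two neighbors in this forest. The forest has at most $n+M-1$ edges, so at most $M-1$ customers are split. Assign every other customer to its only neighbor.

*Step 5 (split customers).* For part (a), serve all split customers with the spare vehicle, on a cheapest route found by enumeration. For part (b), root each tree of the forest at a vehicle and assign each split customer to one of its children. In both cases, shortcut each extended walk to the customers assigned to it.

### 4.2. Analysis of the Algorithm

The following lemmas concern the iteration in which all the enumerated data are correct.

**LEMMA 7.** *Step 1 succeeds and gives $\ell'_{Zk}\le(1+\eta)\ell_{Zk}$ for all $Z$ and $k\in A(Z)$. The extended walks cost at most $C+3\delta z^*$ in total.*

PROOF. See the appendix. □

**LEMMA 8.** *The polytope (8) is nonempty.*

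PROOF. See the appendix. □

**LEMMA 9.** *The route of the spare vehicle costs at most $(z^*-\lambda)/2+3\delta z^*$.*

PROOF. See the appendix. □

PROOF OF THEOREM 1. A customer $i\in P$ forms a cell visited by one optimal route, so $\Gamma(i)=\{\varphi^*(i)\}$. Hence all $M$ routes remain nonempty, and each split customer has demand at most $\delta Q/M$.

In part (a), the first $M$ routes respect the capacity by (8). So does the spare vehicle, which carries at most $M-1$ split customers. By (4) and Lemmas 7 and 9, the total cost is at most
$$\tfrac32(z^*-\lambda)+\alpha\lambda+27\delta z^*\le(\tfrac32+\varepsilon)z^*.$$

In part (b), a vehicle receives at most one split customer, namely its parent. Its load is therefore at most $(1+\varepsilon)Q$. The cost is at most $(\alpha+24\delta)z^*\le(\alpha+\varepsilon)z^*$.

Lemma 4 is applied with $D\le5m^2$ and $G=3n/\eta$. Because $W\ge m^4$, the total time, including all enumerations, is $\nu^{O(W)}$. □

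## 5. A Lower Bound for Unit Demands

With unit demands, we can replace the tours of the clusters by lower bounds on their costs. Let $s(X)$ be the subtour bound on $X$, with $s(X)=\operatorname{tsp}(X)$ when $|X|\le2$. It is computable in polynomial time, and $s(X)\le\operatorname{tsp}(X)\le\gamma s(X)$. Take $m=2pM^2$ and $P=\varnothing$.

An *outline* on $S\in\mathcal I$ consists of a list of at most $W$ triples $(k,a,a')$, a load vector, and a price. A triple stands for a walk of vehicle $k$ from $a$ to $a'$. Outlines are built by three rules.

1. *Start.* For $X\in\mathcal I$, choose triples with both ends in $X$. Choose nonnegative integer loads with sum $|X|$, positive only for vehicles that have a triple. If $d$ loads are positive, the price is
$$s(X)+\sum_{(k,a,a')}c_{aa'}+4(d-1)\operatorname{diam}(X).$$
2. *Union.* Combine outlines on disjoint sets, under the same conditions as for plans, and add their loads and prices.
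3. *Join.* Replace two triples $(k,a,i)$ and $(k,j,a')$ by $(k,a,a')$, and add $c_{ij}$ to the price.

An outline on $V'$ is *complete* if each vehicle has exactly one triple and a load between 1 and $Q$. Its price then also includes the depot edges. Let $\tilde z$ be the least price of a complete outline. The recursion used for Lemma 4 computes $\tilde z$ in time $\nu^{O(W)}$.

**LEMMA 10.** *For unit demands, $z^*/\gamma\le\tilde z\le(1+16\delta)z^*$.*

PROOF. See the appendix. □

Theorem 3 follows with $LB=\tilde z/(1+16\delta)$, because $16\gamma\delta\le\varepsilon$. Computing $LB$ does not require the value of $\gamma$.

## 6. Conclusions

For metric costs and a fixed fleet, we have determined how well the CVRP can be approximated. With bounded demands, or with an arbitrarily small overload, it can be approximated as well as the TSP, up to $\varepsilon$. With arbitrary demands, strict capacities, $M\ge2$, and a spare vehicle, the threshold is $3/2$ unless P = NP. For unit demands, any better estimate of the TSP subtour ratio carries over to a polynomial-time CVRP lower bound.

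The exponents in the running times are far too large for practical use. The approximation threshold when the fleet size is unrestricted remains open.

## Appendix

We use the following fact repeatedly. Fix a node $a$. An edge $\{i,j\}$ has exactly one end within distance $\rho$ of $a$ for an interval of radii $\rho$ whose length is
$$|c_{ai}-c_{aj}|\le c_{ij}. \tag{9}$$

**PROOF OF LEMMA 1.** Choose a maximal set of customers, called centers, at pairwise distance greater than $\Delta/4$. A closed walk of cost $z^*$ visits them all, so there are at most $4m$ centers. Every customer is within $\Delta/4$ of a center.

Fix a center and average over the radii in $[\Delta/4,\Delta/2]$. By (9), one of the corresponding balls is crossed by at most $3z^*/(\Delta/4)=12m$ edges of $H$ between customers. Choose such a ball for each center. These balls cover $V'$ and have diameter at most $\Delta$.

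Make each customer of $P$ a cell, and group the other customers by the first ball that contains them. This gives at most $5m$ cells. An edge counted in (ii) crosses one of the balls, so there are at most $4m\cdot12m$ such edges. □

**PROOF OF LEMMA 2.**

(A) *Initial decomposition.* Remove the anchors from their cells and make them singletons. At most $48m^2+4\cdot5m^2+2M\le70m^2$ edges of $H$ join different parts or meet the depot. Any binary tree whose leaves are the nonempty parts therefore has width at most $70m^2$. All later steps only subdivide leaves.

(B) *One round of refinement.* Suppose that the width is at most $w$ and that $\chi>4\delta z^*$. We construct a decomposition of width at most $3pw^2$ in which $\lambda$ is smaller by more than $\delta z^*$.

For a current cluster $X$, let $h_X$ be the cost of the edges of $H$ inside $X$. Then $\sum_Xh_X\le3z^*$. The cluster contains at most $w$ segments.

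For a segment from $a$ to $a'$, consider the nested sets
$$X_\rho=\{i\in X:c_{ai}\le\rho\},\qquad 0\le\rho<c_{aa'}.$$
Call $\rho$ *light* if at most $pw$ edges of $H$ join $X_\rho$ to $X\setminus X_\rho$. By (9), the radii that are not light have measure at most $h_X/(pw)$. The light radii give a finite, possibly empty, chain of sets $S_1\subset\dots\subset S_r$.

Process the segments of $X$ one at a time. For the chain of the current segment, subdivide every current leaf $Y\subseteq X$ as follows. Split $Y$ into $Y\cap S_r$ and $Y\setminus S_r$, then split $Y\cap S_r$ by $S_{r-1}$, and continue down the chain. Omit splits that have an empty side.

Each new node is an intersection of $X$ with at most two sets per segment, each being a light set or the complement of one in $X$. An edge that leaves the node either leaves $X$ or crosses one of these sets inside $X$. The new width is thus at most $w+2w\cdot pw\le3pw^2$.

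For each light $\rho$, the segment from $a$ to $a'$ has an edge leaving $X_\rho$, and the ends of this edge now lie in different clusters. By (9), the edges of the segment that now join different clusters cost at least the measure of the light radii. That measure is at least $c_{aa'}-h_X/(pw)$.

The segments are edge-disjoint. Summing over all of them, $\lambda$ decreases by at least
$$\chi-\sum_Xh_X/p\ \ge\ \chi-3\delta z^*\ >\ \delta z^*.$$
Because $0\le\lambda\le z^*$, we reach $\chi\le4\delta z^*$ after at most $p-1$ rounds.

(C) *Separating distant segments.* Let $w$ be the current bound on the width. For each cluster $X$, put $\rho_X=h_X/(pw)$. Call two segments of $X$ adjacent if they contain customers at distance at most $\rho_X$. The connected components of this relation become the final clusters.

An edge of $H$ between different components of $X$ costs more than $\rho_X$. There are therefore at most $pw$ such edges, and none if $h_X=0$. Hence any binary subdivision of $X$ into its components has width at most $w+pw\le3pw^2$. The segments are unchanged, and so are $\lambda$ and $\chi$.

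To tour a component, close each of its segments with its chord. Connect these closed walks along a spanning tree of the adjacency relation, using each connecting edge twice. The result is connected and Eulerian. Over all components of $X$, the connecting edges cost at most $2w\rho_X=2\delta h_X$. All the tours together therefore cost at most $\lambda+\chi+6\delta z^*$, which proves (3).

The map $w\mapsto3pw^2$ squares the quantity $3pw$, and it has been applied at most $p$ times. The final width is at most $(3p\cdot70m^2)^{2^p}=W$. □

**PROOF OF LEMMA 3.** Consider the transportation problem in which each cluster $X$ supplies $q(X)$ and each vehicle $k$ receives exactly the load of $R_k$. Allow shipments from $X$ only to vehicles whose optimal routes visit $X$. The optimal solution shows that this problem is feasible.

Choose a vertex solution. It is integral, and its support is a forest. If $d_X$ is the degree of $X$ in this forest, counting edges gives (iv).

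For each $X$, lay the demands of its customers consecutively on $[0,q(X))$, in the order $\tau(X)$ and from any starting point. Divide the same interval into $d_X$ consecutive stretches whose lengths are the shipments from $X$. All these intervals are half-open. Let $y_{ik}$ be the length of the overlap between the interval of $i$ and the stretch of $k$. This gives (i) and (ii).

Let $\varphi(i)$ be the vehicle whose stretch contains the left end of the interval of $i$. Let $F$ consist of the customers that meet more than one stretch. Then $\varphi$ is admissible, (iii) holds, and $|F|\le\sum_X(d_X-1)\le M-1$. The cluster of an anchor has $d_X=1$, so no anchor is in $F$.

A cluster has no break if $d_X=1$, and at most $d_X\le2(d_X-1)$ breaks otherwise. There are thus at most $2M$ breaks. □

**PROOF OF LEMMA 4.** The *signature* of a plan records its customer set, the label and two ends of each path, and the sum of its vectors $g(i,\psi(i))$. These vectors are nonnegative, so only sums bounded by $b$ need be kept. Because $M\le n$, there are at most $\nu^{O(W)}(G+1)^D$ relevant signatures.

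List the $\nu^{O(W)}$ plans given by the Start rule, and discard those that violate the lists or the bound $b$. Process signatures by increasing size of the customer set and, for each set, by decreasing number of paths. For each signature, store a cheapest plan that is a starting plan, the Union of two stored plans, or a Join in a stored plan.

Whether Union or Join applies depends only on the signatures of its inputs. So do the resulting signature and the added cost. By induction, each relevant narrow plan is matched by a stored plan with the same signature and no greater cost. The cost of the depot edges also depends only on the signature. The cheapest stored complete plan is therefore optimal. □

**PROOF OF LEMMA 5.** Let the assignment have $t\le\delta m$ breaks. We insert the clusters into the skeletons.

Suppose first that all of cluster $X$ is assigned to one vehicle $k$. By admissibility, $R_k$ has a segment in $X$. Let $a$ be its first customer. When the skeleton reaches $a$, go once around $\tau(X)$, at cost $c(\tau(X))$. Call the path that starts at $a$ and follows $\tau(X)$ through all of $X$ a *piece*.

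Otherwise, cut $\tau(X)$ after each break. This produces one piece per break, and each piece is assigned to a single vehicle. If vehicle $k$ has $r\ge1$ of these pieces, choose the first customer $a$ of a segment of $R_k$ in $X$. When the skeleton reaches $a$, traverse the $r$ pieces in succession and return to $a$. The connections cost at most $(r+1)\Delta\le2r\Delta$.

By (2) and (3), the resulting closed walks cost at most
$$\sigma+\sum_Xc(\tau(X))+2t\Delta\ \le\ (z^*-\lambda+4\delta z^*)+\alpha(\lambda+10\delta z^*)+2\delta z^*\ \le\ C .$$
Shortcut them, keeping only the depot and the traversals of the pieces. This gives $M$ routes with the required assignment.

It remains to show that these routes form a narrow plan. For a node $S$ of the decomposition, let $\Pi(S)$ consist of their maximal subpaths inside $S$. Before shortcutting, each walk visits the clusters in the same order as the corresponding optimal route. The walks therefore enter $S$ at most $\partial(S)/2\le W/2$ times in all. Deleting visits cannot increase this number, so $\Pi(S)$ has at most $W/2$ paths.

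A cluster $X$ has at most $\max\{1,t\}\le W$ pieces, so $\Pi(X)$ arises from one Start followed by Joins. If $S$ has children $S'$ and $S''$, then $\Pi(S)$ arises from the Union of $\Pi(S')$ and $\Pi(S'')$ followed by Joins. By induction, $\Pi(V')$ is narrow. □

**PROOF OF LEMMA 6.** Take $\varphi$ from Lemma 3. Form a directed multigraph on the vehicles, with an arc of weight $q_i$ from $\varphi^*(i)$ to $\varphi(i)$ for each customer on which the two assignments differ.

The *imbalance* of an arc set is the sum, over the vehicles, of the positive part of the entering weight minus the leaving weight. By Lemma 3(i) and (iii), the full arc set has imbalance at most $q(F)\le M\bar q$. Remove an inclusion-maximal subset of imbalance zero, and call the remainder $J$. Its imbalance is still at most $M\bar q$.

Call an ordered pair of vehicles *heavy* if it carries at least $\bar q\cdot\bar q!$ arcs of $J$. On such a pair, some weight $v$ occurs at least $\bar q!$ times, and $\bar q!/v$ of these arcs weigh exactly $\bar q!$ together. A directed cycle of heavy pairs would thus give a nonempty subset of $J$ with imbalance zero, contrary to maximality. So the heavy pairs form an acyclic graph.

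The other pairs carry at most $M^2\bar q\,\bar q!$ arcs of $J$, of total weight at most $M^2\bar q^{\,2}\,\bar q!$. The arcs on heavy pairs therefore form an acyclic flow of imbalance at most $2M^2\bar q^{\,2}\,\bar q!$. This flow decomposes into paths whose values sum to its imbalance, each with fewer than $M$ arcs. Its total weight, and hence its number of arcs, is at most $2M^3\bar q^{\,2}\,\bar q!$. Consequently $|J|\le3M^3\bar q^{\,2}\,\bar q!$.

Modify $\varphi$ by returning each customer of $J$ to its optimal vehicle. The new assignment is admissible. It differs from $\varphi^*$ on a set of imbalance zero, so it has the optimal loads. Each returned customer adds at most two breaks, giving at most $2M+2|J|\le8M^3\bar q^{\,2}\,\bar q!$ in all. □

**PROOF OF LEMMA 7.** The assignment $\varphi$ of Lemma 3 meets all conditions of Step 1 and has at most $2M\le\delta m$ breaks. By Lemma 5, Step 1 finds routes of total cost at most $C$. From (6) and (7),
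$$\ell'_{Zk}\le u_{Zk}b_{Zk}\le\ell_{Zk}+nu_{Zk}\le(1+\eta)\ell_{Zk}.$$

Next consider the list from which $B_{kk'}$ is chosen. As a path, it costs at most $c(R'_k)$. Lay its demands consecutively on $[0,\ell'_{Zk})$, and divide this interval into $m$ equal half-open windows. The customers that meet one window form a consecutive sublist with demand at least $\ell'_{Zk}/m$.

The edge between two consecutive customers belongs to this sublist only if the common endpoint of their intervals is interior to the window. The $m$ sublists are therefore edge-disjoint, and $B_{kk'}$ costs at most $c(R'_k)/m$.

All blocks together cost at most $MC/m\le\delta z^*$. There are at most $2M^2$ detours, each with two connecting edges inside one cell. By (5), these edges cost at most $4M^2\Delta=2\delta z^*$. □

**PROOF OF LEMMA 8.** By the max-flow min-cut theorem, it suffices to show that
$$q(\{i:\Gamma(i)\subseteq U\})\le|U|\,Q \tag{10}$$
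for every set $U$ of vehicles. Put $f_k=\sum_{i\in F}y_{ik}$, and set $\ell_{Zk}=\ell'_{Zk}=0$ for $k\notin A(Z)$. Lemma 3 gives
$$f_k+\sum_Z\ell_{Zk}\le Q\qquad\text{for every }k. \tag{11}$$
We divide the customers counted in (10) into three classes.

(A) *Customers in $F$.* If such a customer lies in $Z$, then $A(Z)=\Gamma(i)\subseteq U$. By Lemma 3(ii), all its shares belong to vehicles of $U$. This class has demand at most $\sum_{k\in U}f_k$.

(B) *Customers outside $F$ in cells with $A(Z)\subseteq U$.* Each such cell contributes at most $q(Z\setminus F)=\sum_{k\in U}\ell_{Zk}$.

(C) *Customers outside $F$ in cells with $A(Z)\not\subseteq U$.* Let $\Lambda$ and $\Lambda'$ be the sums of $\ell_{Zk}$ and $\ell'_{Zk}$, respectively, over these cells and over $k\in U$. By Lemma 7, $\Lambda'\le(1+\eta)\Lambda$. Every customer of this class has $\psi(i)\in U$, so it is counted in $\Lambda'$. We claim that the class has demand at most $\Lambda$. This is clear if $\Lambda'=0$.

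Otherwise, $\Lambda'$ has at most $5m^2$ terms, so some term satisfies $\ell'_{Zk}\ge\Lambda'/(5m^2)>0$. Choose $k'\in A(Z)\setminus U$. By the maximal choice in Step 2,
$$q(B_{kk'})\ge\ell'_{Zk}/m\ge\eta\Lambda'.$$

The block $B_{kk'}$ lies on $R'_k$, avoids $F$, and is contained in a cell $Z'$ with $k'\in A(Z')$. Its customers are therefore counted in $\Lambda'$. They do not belong to the class, because the extended walk of $k'\notin U$ visits them. The class thus has demand at most
$$(1-\eta)\Lambda'\le(1-\eta^2)\Lambda\le\Lambda .$$

Adding the three bounds and applying (11) proves (10). □

**PROOF OF LEMMA 9.** Root each tree of the forest of Step 4 at a vehicle. Color a vehicle red if its depth is divisible by 4, and blue otherwise. A split customer has a parent and at least one child, so it has a neighbor of each color.

Choose the color whose skeletons, taken from the optimal solution, have the smaller total cost. Concatenating them at the depot gives a closed walk of cost at most $\sigma/2$.

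A split customer $i$ in cell $Z$ has a neighbor $k$ of the chosen color, and $k\in\Gamma(i)\subseteq A(Z)$. The anchor $a_{Zk}$ is a cluster by itself, so it lies on the skeleton of $R_k$. A detour of cost at most $2\Delta$ therefore reaches $i$.

After shortcutting, we have a route through all split customers. By (2), (3), and (5), it costs at most
$$\sigma/2+2M\Delta\le(z^*-\lambda)/2+3\delta z^*.$$
The route found in Step 5 costs no more. □

**PROOF OF LEMMA 10.**

(A) *Upper estimate.* Start an outline on each cluster of Lemma 2. Give it one triple per segment and the loads $\sum_{i\in X}y_{ik}$ from Lemma 3. Apply Union and Join along the decomposition, so that the triples at each node $S$ describe the maximal subpaths of the optimal routes inside $S$. There are at most $W/2$ such subpaths, so each Union is allowed.

The final outline is complete. By (2), (3), (5), and Lemma 3(iv), its price is at most
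$$\sigma+\sum_X\operatorname{tsp}(X)+4M\Delta\le(1+16\delta)z^*.$$

(B) *Lower estimate.* Take any complete outline. Its starting sets partition $V'$. Its starting triples, Joins, and depot edges define one closed walk for each vehicle.

For a starting set $X$ with $d$ positive loads, cut an optimal tour of $X$ into $d$ consecutive pieces whose sizes are these loads. This is possible because all demands are 1. Each of the $d$ vehicles has a triple in $X$, so its piece can be inserted into its walk as in the proof of Lemma 5. The added cost is $\operatorname{tsp}(X)$ if $d=1$, and at most $\operatorname{tsp}(X)+2d\operatorname{diam}(X)$ otherwise. In both cases it is at most $\gamma s(X)+4(d-1)\operatorname{diam}(X)$.

Shortcutting gives a feasible solution. Because $\gamma\ge1$, its cost is at most $\gamma$ times the price of the outline. Hence $z^*\le\gamma\tilde z$. □

## References

Altinkemer, K., B. Gavish. 1987. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Oper. Res. Lett.* **6** 149–158.

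Asano, T., N. Katoh, H. Tamaki, T. Tokuyama. 1997. Covering points in the plane by $k$-tours: Towards a polynomial time approximation scheme for general $k$. *Proc. 29th STOC*, 275–283.

Baldacci, R., E. Hadjiconstantinou, A. Mingozzi. 2004. An exact algorithm for the capacitated vehicle routing problem based on a two-commodity network flow formulation. *Oper. Res.* **52** 723–738.

Blauth, J., V. Traub, J. Vygen. 2023. Improving the approximation ratio for capacitated vehicle routing. *Math. Programming* **197** 451–497.

Blum, A., S. Chawla, D. R. Karger, T. Lane, A. Meyerson, M. Minkoff. 2007. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.* **37** 653–670.

Christofides, N. 1976. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, GSIA, Carnegie Mellon University, Pittsburgh, PA.

Cook, W., P. Seymour. 2003. Tour merging via branch-decomposition. *INFORMS J. Comput.* **15** 233–248.

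Friggstad, Z., R. Mousavi, M. Rahgoshay, M. R. Salavatipour. 2022. Improved approximations for capacitated vehicle routing with unsplittable client demands. *Proc. 23rd IPCO*.

Golden, B. L., R. T. Wong. 1981. Capacitated arc routing problems. *Networks* **11** 305–315.

Haimovich, M., A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* **10** 527–542.

Karlin, A. R., N. Klein, S. Oveis Gharan. 2023. A deterministic better-than-3/2 approximation algorithm for metric TSP. *Proc. 24th IPCO*.

Lenstra, J. K., D. B. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* **46** 259–271.

Mathieu, C., H. Zhou. 2023. A tight $(1.5+\epsilon)$-approximation for unsplittable capacitated vehicle routing on trees. *Proc. 50th ICALP*.

Papadimitriou, C. H., M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. *Proc. 41st FOCS*, 86–92.

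Traub, V., J. Vygen, R. Zenklusen. 2020. Reducing path TSP to TSP. *Proc. 52nd STOC*. arXiv:1907.10376.

Wang, Z. 2026. Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501.

Wolsey, L. A. 1980. Heuristic analysis, linear programming and branch and bound. *Math. Programming Stud.* **13** 121–134.

Zhao, J., M. Xiao. 2026. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.
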